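# Detecting Rewards Deterioration without Normality: Uniformly Near-Optimal Tests and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenberg and Mannor (2021) proved that when the rewards in an episode are jointly normal, a single test is most powerful against uniform degradations of all sizes. We extend this guarantee beyond normality, at every signal length. Our benchmark is the Neyman–Pearson oracle, which knows the size of the degradation. For every log-concave episode density, we construct one test that matches the oracle on the same data once the degradation is multiplied by a factor depending only on the error probabilities. At any fixed power, the factor tends to 1 as the false alarm probability tends to 0. For normal rewards, the test is exactly that of Greenberg and Mannor. For densities that are merely unimodal along the direction of degradation, with no moment assumptions, a second test matches the oracle using a constant multiple of its episodes, at any fixed error probabilities. We prove lower bounds of matching order for both results. In particular, at level $\alpha$ and miss probability $\delta\to0$, the worst-case factor for log-concave rewards is $(1+o(1))\log\log\log(1/\delta)/\log(1/\alpha)$. For arbitrary densities, no finite multiple of the episodes suffices.

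## 1 Introduction

A deployed reinforcement learning agent can be monitored through its rewards. Rewards within an episode are dependent, and a good test should use this dependence. The size of a future deterioration is unknown, so the same test should also work well for all sizes.

Greenberg and Mannor (2021) meet both requirements for normal rewards. Their Uniform Degradation Test (UDT) thresholds $s_{unif}(X)=\mathbf 1^\top\Sigma^{-1}X$, where $\Sigma$ is the covariance of the signal. Their main theorem states that UDT is uniformly most powerful against a common decrease of the rewards. Without normality, they show that UDT is asymptotically at least as powerful as the simple mean.

The latter guarantee can be far from optimality. Take $n$ independent rewards, uniform on $[0,1]$. UDT is then the simple mean, and needs a degradation of order $n^{-1/2}$. Raising an alarm whenever a reward is negative detects a degradation of order $n^{-1}$, with no false alarms.

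In this work we ask how close one test can come to the best test for each degradation size. We answer this for two nonparametric classes, with bounds that do not depend on the density, the episode length or the signal length. As in the original theorem, the distribution before the change is known.

Sections 2 and 3 define the model and two ways of comparing a test with the oracle. Section 4 presents the tests, Section 5 gives the lower bounds, and Section 6 discusses related work. Full proofs are in Appendix A.

## 2 Preliminaries

**Episodic signals:** A signal $X\in\mathbb R^n$ consists of independent episodes of length $T$ with a common density $f$. The last episode may be incomplete. Let $p$ be the density of the whole signal. A *uniform degradation* of size $\epsilon$ replaces $X$ by $X-\epsilon\mathbf 1$. The resulting densities are $f_\epsilon(x)=f(x+\epsilon\mathbf 1)$ and $p_\epsilon(x)=p(x+\epsilon\mathbf 1)$, and we write $P_\epsilon,E_\epsilon$ for probability and expectation. For normal $f$, this is the model of Greenberg and Mannor.

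**Hypothesis tests:** A test is a measurable function $\phi$ with values in $[0,1]$, giving the probability of an alarm. Its power is $\beta_\phi(\epsilon)=E_\epsilon\phi$, its miss probability is $1-\beta_\phi(\epsilon)$, and its size is $\beta_\phi(0)$. It has *level* $\alpha$ if its size is at most $\alpha$. The *oracle power* $\beta^*(\alpha,\epsilon)$ is the largest power at $\epsilon$ of any level-$\alpha$ test. Translation is continuous in $L^1$, so $\beta_\phi$ and $\beta^*$ are continuous in $\epsilon$. Also, $\beta^*(\alpha,0)=\alpha$ and $\beta^*(\alpha,\epsilon)\to1$ as $\epsilon\to\infty$.

**Shape assumptions:** A nonnegative function is *log-concave* if its logarithm is concave, with the value $-\infty$ allowed. We use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others. In particular, $p$ is log-concave whenever $f$ is.

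We call $f$ *unimodal along* $\mathbf 1$ if $t\mapsto f(x+t\mathbf 1)$ is quasi-concave for every $x$. This class contains all log-concave densities and all multivariate Student and Cauchy densities. It puts no restriction on the joint density of the differences between rewards.

## 3 Problem Setup

Throughout, the level is $\alpha\le1/8$. For a power $\beta\in(\alpha,1)$, write $\delta=1-\beta$ and
$$a=\log\frac1\alpha,\qquad b=\log\frac1\delta,\qquad u=\log\frac\beta\alpha,\qquad \ell=\log\big(2+\log(1+b)\big).$$
Thus $\ell\sim\log\log\log(1/\delta)$ as $\delta\to0$, and $\ell<2.1$ for all $\delta\ge10^{-100}$. The letter $C$ denotes universal constants.

A test may depend on $f$, $\alpha$ and the signal length. It may not depend on $\epsilon$ or $\beta$.

**Setup 1 (Same data, larger degradation).** The test and the oracle both see $n$ time-steps. Let
$$r(\alpha,\beta)=\min\{\epsilon\ge0:\beta^*(\alpha,\epsilon)\ge\beta\}.$$
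The test should have power $\beta$ at all $\epsilon\ge\Gamma\, r(\alpha,\beta)$, with $\Gamma$ as small as possible. A uniformly most powerful test for normal rewards has $\Gamma=1$.

**Setup 2 (Same degradation, more episodes).** The test sees $K$ episodes. It should have power $\beta$ against every degradation that an oracle with $k$ episodes detects with power $\beta$, with $K/k$ as small as possible.

## 4 Optimization of Individual Tests beyond Normality

We begin with Setup 1. The following result extends the optimality theorem of Greenberg and Mannor to all log-concave episodes.

**Theorem 4.1 (Near-optimal test for log-concave episodes).** *There is a function $\Gamma(\alpha,\beta)$ with the following properties.*

1. *For every log-concave $f$, every $T,n$ and every $\alpha\le1/8$, there is a level-$\alpha$ test $\phi$ such that, simultaneously for all $\beta\in(\alpha,1)$,*
$$\beta_\phi(\epsilon)\ge\beta\qquad\text{for all }\epsilon\ge\Gamma(\alpha,\beta)\,r(\alpha,\beta).$$
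*If $f$ is normal, this test is UDT.*
2. *For all $\alpha,\beta$,*
$$\Gamma(\alpha,\beta)\le1+C\,\frac{\log(1+u)+\ell}{1+u}.$$
3. *For fixed $\alpha$ and $\beta\to1$, we have $\Gamma(\alpha,\beta)\le(1+o(1))\,\ell/a$.*

*Proof Sketch (full proof in Appendix A.1).* By Prékopa's theorem, a slightly larger degradation lets the oracle work at a much smaller level. We can therefore divide $\alpha$ among oracle tests for a grid of powers and take their union. The union may do poorly at powers just above $\alpha$. We repair this by averaging it over a short interval of translations, and then remove the randomization by conditioning. ∎

We call this test the Multiscale Degradation Test (**MSDT**). Over all powers in $(\alpha,1-\delta]$, its factor is $O(1+\ell/a)$. Indeed, $\ell$ is bounded for $\beta\le1/2$, and $u\ge2a/3$ for $\beta\ge1/2$. In particular, the factor is a universal constant for all powers up to $1-\alpha$. At a fixed power it is
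$$1+O\!\left(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\right)\qquad(\alpha\to0),$$
uniformly in $f$, $T$ and $n$.

For moderate powers, a simpler test gives small explicit constants. Define
$$s_{cond}(x)=\frac{\int_{-\infty}^0p(x+t\mathbf 1)\,dt}{\int_{-\infty}^{\infty}p(x+t\mathbf 1)\,dt}.$$
This is Fisher's (1934) conditional $p$-value given the differences between the rewards. The Conditional Degradation Test (**CDT**) raises an alarm when $s_{cond}(X)\le\alpha$.

**Proposition 4.1 (Power of CDT).** *Let $f$ be log-concave. CDT has size $\alpha$. If the oracle has miss probability $\delta$ at $\epsilon$, then for every $t\ge1$ the miss probability of CDT at $t\epsilon$ is at most $\big(\delta+\alpha(4\alpha)^{-1/t}\big)^t$.*

For example, let $\alpha=0.05$. Whenever the oracle's power at $\epsilon$ is between 25% and 98%, CDT has at least that power at $2\epsilon$.

Both results rely on log-concavity, which excludes heavy tails. In Setup 2, unimodality along a single direction is enough.

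**Theorem 4.2 (Near-optimal test for unimodal episodes).** *Let $f$ be unimodal along $\mathbf 1$, let $\alpha\le1/8$ and let $K\ge1$. There is a level-$\alpha$ test on $K$ episodes with the following property, simultaneously for all $\epsilon>0$, $\delta\in(0,1/8]$ and $k\ge1$. If the oracle with $k$ episodes has power at least $1-\delta$ at $\epsilon$, and*
$$K\ge480\,\frac{a+\ell}{\min(a,b)}\,k,$$
*then the test has power at least $1-\delta$ against every degradation of size at least $\epsilon$.*

*Proof Sketch (full proof in Appendix A.2).* A degradation creates a deficit of density where $f_\epsilon<f$, and a surplus where $f_\epsilon>f$. By unimodality, a deficit persists under all larger degradations. A surplus may move away. However, by translation invariance, it can only do so after a detectable deficit has appeared. Hence two product statistics cover the whole half-line $[\epsilon,\infty)$. A union over a dyadic grid of values of $b/a$ handles all $\delta$. ∎

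We call this test the Deficit–Surplus Test (**DST**). We have not optimized the constant 480.

## 5 The Price of Uniform Optimality

The next theorem shows that the factors in Section 4 are unavoidable, and that some shape assumption is needed.

**Theorem 5.1 (Lower bounds).**

**(a)** *For every $\eta\in(0,1)$ and all sufficiently small $\delta$, there are $T$ and a log-concave $f$ such that the following holds for every $\alpha\le1/8$. Let $\Gamma\ge1$, and let $\phi$ be a level-$\alpha$ test on $K$ episodes. Suppose that $\beta_\phi(\Gamma\epsilon)\ge\beta'$ whenever $1-\alpha\le\beta'\le1-\delta$ and the one-episode oracle has power at least $\beta'$ at $\epsilon$. Then $K\Gamma\ge(1-\eta)\ell/a$.*

**(b)** *Let $\alpha,\delta\le1/8$ and $0<\Lambda<(a+\log(1-\delta))/b$. For all large $k$, there is a symmetric unimodal density on $\mathbb R$ for which no level-$\alpha$ test on $\lfloor\Lambda k\rfloor$ episodes has power at least $1-\delta$ wherever the $k$-episode oracle does.*

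**(c)** *Let $\alpha,\delta\le1/8$, $\eta>0$ and $K\ge1$. There are a density on $\mathbb R$ and a finite set of degradations such that the one-episode oracle has power at least $1-\delta$ against each of them, while every level-$\alpha$ test on $K$ episodes has power at most $\alpha+\eta$ against one of them.*

*Proof Sketch (full proof in Appendix A.3).* In (a), each time-step is the best source of evidence at a different scale of degradation, and a single test must spend false alarms on every scale. In (b), the degradation moves a narrow spike to a place that only the oracle knows. In (c), it changes one unknown digit of the reward. ∎

Consider tests that must serve all miss probabilities between $\delta$ and $\alpha$. Part (a) with $K=1$ shows that the leading constant in Theorem 4.1(3) is exact. With the trivial bound $\Gamma\ge1$, it also shows that for $\delta\le\alpha$ the worst-case factor in Setup 1 has order $1+\ell/a$.

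In Setup 2, the worst-case factor has order $(a+\ell)/\min(a,b)$. For $\alpha\le\delta\le1/8$, this expression has order $a/b$, which is matched by (b). For $\delta\le\alpha$, it equals $1+\ell/a$, which is matched by (a) with $\Gamma=1$ together with (b) at $\delta=\alpha$.

## 6 Related Work

**Uniformly most powerful tests** exist under monotone likelihood ratio (Karlin and Rubin, 1956), which covers the normal model of Greenberg and Mannor (2021). Under regularity conditions, their existence at all sample sizes characterizes exponential families (Pfanzagl, 1968). Common substitutes are locally asymptotically optimal tests, point-optimal tests (King, 1987), and tests whose near-optimality is certified numerically for a given model (Elliott, Müller and Watson, 2015). Our bounds hold at every sample size, uniformly over nonparametric classes. Dividing the level among scales at an iterated-logarithm cost is a familiar device in adaptive testing (Spokoiny, 1996). Here the cost depends on the miss probability and not on the sample size.

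**Finite-sample location estimation** gives the closest guarantees we know, both for $T=1$. For a known unimodal density, Compton and Valiant (2025, Theorem 1.6) attain the two-point Hellinger rate up to a factor logarithmic in the sample size and a constant factor in the shift. For the testing problem, Theorem 4.2 removes both the logarithm and the loss in the shift, and allows any $T$. It does not give an estimator.

Wang and Gao (2026) attain the two-point rate up to universal constants for symmetric log-concave densities, and for symmetric unimodal densities with monotone hazard rate. Their estimator does not need to know the density, which is an advantage over our tests. Theorem 4.1 needs no symmetry, allows dependence within episodes, covers the whole power curve with one test, and has a factor tending to 1. Log-concavity as a function of the shift, which underlies our Lemma 2, is also used in their analysis.

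**Hellinger-type tests** against convex sets of alternatives go back to Le Cam (1973) and Birgé (1983). Our Lemma 3 is the standard Chernoff bound, in a form close to the detectors of Goldenshluger, Juditsky and Nemirovski (2015). The use of a skewed Hellinger affinity for unequal error probabilities follows Pensia, Jog and Loh (2024), who treat simple hypotheses. The additional step here is Lemma 4, which covers all larger shifts with two statistics.

## 7 Summary

The optimality of a single degradation test extends, up to a controlled factor, from normal episodes to log-concave episodes and to episodes that are unimodal along the degradation. We determined the worst-case order of this factor in both cases. For log-concave episodes we also found its exact asymptotics as the miss probability vanishes.

The results concern individual tests with a known episode density. We do not address the cost of learning that density from reference episodes, the efficient computation of MSDT and DST, or optimal delay in sequential monitoring.

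## A Supplementary Calculations

### A.1 Log-Concave Episodes

Assume that $p$ is log-concave. Write $X=Z+Y\mathbf 1$ with $Z\perp\mathbf 1$. A degradation shifts $Y$ and leaves $Z$ unchanged. Let $F_z$ be the distribution function of $Y$ given $Z=z$ under $P_0$, so that $s_{cond}(X)=F_Z(Y)$. The lines on which $F_z$ is undefined have probability zero under every $P_\epsilon$ and are ignored.

The first lemma is the Karlin–Rubin argument, applied on each line.

**Lemma 1 (Monotone version of a test).** *Given a test $\phi$, let $m(z)=E_0[\phi\mid Z=z]$, and let $\phi^\downarrow$ be the indicator of $\{F_Z(Y)\le m(Z)\}$. Conditionally on $Z$, and hence also unconditionally, $\phi^\downarrow$ has the same size as $\phi$ and at least its power at every $\epsilon\ge0$. Its power function is nondecreasing on $\mathbb R$.*

*Proof.* Under $P_0$, the variable $F_Z(Y)$ is conditionally uniform, which gives the size. The conditional density $h$ of $Y$ is log-concave. So $h(y+\epsilon)/h(y)\in[0,\infty]$ is nonincreasing in $y$ on the union of the two supports. The Neyman–Pearson lemma then gives the power comparison. Finally, $\phi^\downarrow$ is nonincreasing in $Y$, so its power is nondecreasing in $\epsilon$. ∎

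For $A,B>0$, define
$$M(A,B,\epsilon)=\int\min(Ap,Bp_\epsilon)=\min_\phi\big[A\beta_\phi(0)+B(1-\beta_\phi(\epsilon))\big].$$

**Lemma 2 (Enlarging the degradation).** *For $t\ge1$,*
$$M(A,B,t\epsilon)\le M(A^{1/t},B^{1/t},\epsilon)^t.\tag{1}$$
*Let $v(\beta)=\log\frac{1-\alpha}{1-\beta}$. For $0<w\le1$ and $\alpha<\beta\le\beta'<1$,*
$$r(\alpha w,\beta)\le\Big(1+\frac{\log(1/w)}{\log(\beta/\alpha)}\Big)r(\alpha,\beta),\qquad r(\alpha,\beta')\le\frac{v(\beta')}{v(\beta)}\,r(\alpha,\beta).\tag{2}$$

*Proof.* The function $\min\big(e^{s}p(x),e^{s'}p(x+\epsilon\mathbf 1)\big)$ is log-concave in $(x,s,s',\epsilon)$. By Prékopa's theorem, $\log M(e^s,e^{s'},\epsilon)$ is concave in $(s,s',\epsilon)$. It vanishes at the origin, which gives (1).

Now suppose that some level-$\alpha$ test has miss probability at most $\delta$ at $\epsilon$. Fix $\lambda\in(0,1)$ and set
$$\alpha'=\lambda\Big(\frac\alpha\lambda\Big)^t,\qquad\delta'=(1-\lambda)\Big(\frac{\delta}{1-\lambda}\Big)^t.$$
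We claim that some level-$\alpha'$ test has miss probability at most $\delta'$ at $t\epsilon$.

The attainable pairs (size, miss probability at $t\epsilon$) form a compact convex set, by weak-* compactness of the set of tests. If the claim fails, this set is strictly separated from $(-\infty,\alpha']\times(-\infty,\delta']$. The separating functional has nonnegative coefficients, and by compactness they can be perturbed to be positive. Thus there are $A,B>0$ with $A\alpha'+B\delta'=1<M(A,B,t\epsilon)$. By (1) and Hölder's inequality,
$$1<M(A^{1/t},B^{1/t},\epsilon)\le A^{1/t}\alpha+B^{1/t}\delta=(A\alpha')^{1/t}\lambda^{1-1/t}+(B\delta')^{1/t}(1-\lambda)^{1-1/t}\le1,$$
a contradiction.

Apply the claim at $\epsilon=r(\alpha,\beta)$. The choice $\lambda=\beta$ keeps the power and multiplies the level by $(\alpha/\beta)^{t-1}$. The choice $\lambda=\alpha$ keeps the level and multiplies $v$ by $t$. These give the two inequalities in (2). ∎

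**Proof of Proposition 4.1.** The size is $\alpha$ because $F_Z(Y)$ is uniform. Let $m_z(s)$ be the least conditional miss probability at $t\epsilon$ among tests of conditional level $s$. This function is convex, nonincreasing and at most 1. By Lemma 1, CDT attains $m_z(\alpha)$. For $s>\alpha$, convexity gives
$$m_z(\alpha)\le m_z(s)+1-\frac\alpha s\le m_z(s)+\frac{s}{4\alpha}.$$
For $s\le\alpha$, the resulting bound holds by monotonicity. Apply it with $s$ equal to the conditional size of an arbitrary test, and integrate over $z$. This shows that the miss probability of CDT is at most $M(1/(4\alpha),1,t\epsilon)$. By (1), this is at most $\big((4\alpha)^{-1/t}\alpha+\delta\big)^t$. ∎

**Proof of Theorem 4.1.**

*Step 1: a union of oracle tests.* Set $\beta_1=4\alpha$. Define $\beta_2<\beta_3<\cdots$ recursively through
$$x_j=\log\frac{v(\beta_j)}{v(\beta_1)},\qquad d_j=\log\frac{\beta_j}\alpha+\log(1+x_j),\qquad x_{j+1}=x_j+\frac1{d_j}.$$
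The $d_j$ increase and satisfy $1<d_j\le a+\log(1+x_j)$. Hence $x_j\to\infty$, $\beta_j\to1$, and
$$j-1\le x_jd_j.\tag{3}$$

Let $w_j$ be proportional to $1/(j\log^2(j+1))$, with $\sum_jw_j=1/2$. Put $r_j=r(\alpha w_j,\beta_j)$. Let $\psi_j$ be the monotone version of a most powerful test of level $\alpha w_j$ against $r_j$, and let $\psi=\sup_j\psi_j$. Its power function $g$ is continuous and nondecreasing on $\mathbb R$, with
$$g(0)\le\alpha/2,\qquad g(r_j)\ge\beta_j.$$
Choose $\tau\in(0,r_1]$ with $g(\tau)=4\alpha$. Writing $r_0=r(\alpha,4\alpha)$, we get $\tau\le Cr_0$ from (2).

*Step 2: averaging.* Let $\bar g(t)=\frac1{8\tau}\int_{t-8\tau}^tg$. Then
$$\bar g(\tau)\le\tfrac78\cdot\tfrac\alpha2+\tfrac18\cdot4\alpha<\alpha,\qquad\bar g(3\tau)\ge\tfrac28\cdot4\alpha=\alpha.$$
Choose $t_0\in[\tau,3\tau]$ with $\bar g(t_0)=\alpha$, and define
$$\bar\psi(x)=\frac1{8\tau}\int_0^{8\tau}\psi\big(x-(t_0-s)\mathbf 1\big)\,ds.$$
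The power of $\bar\psi$ at $\epsilon$ is $\bar g(t_0+\epsilon)$. MSDT is the test $\phi=\bar\psi^\downarrow$. It has size $\alpha$ and a nondecreasing power function.

For $t\in[\tau,8\tau]$, we have $\bar g'(t)=\frac{g(t)-g(t-8\tau)}{8\tau}\ge\frac{7\alpha}{16\tau}$. Also, $\bar g(t)\ge g(t-8\tau)$ for all $t$. Therefore
$$\beta_\phi(\epsilon)\ge\alpha+\frac{7\alpha\epsilon}{16\tau}\quad(0\le\epsilon\le5\tau),\qquad\beta_\phi(\epsilon)\ge g(\epsilon-7\tau)\quad(\epsilon\ge0).\tag{4}$$

*Step 3: powers $\beta\le4\alpha$.* We have $v(\beta)\ge\beta-\alpha$ and $v(4\alpha)\le3\alpha/(1-4\alpha)\le6\alpha$. So (2) gives
$$\tau\le Cr_0\le\frac{C\alpha}{\beta-\alpha}\,r(\alpha,\beta).$$
If $\beta\le3\alpha$, the first bound in (4) gives power $\beta$ at $\epsilon=16\tau(\beta-\alpha)/(7\alpha)<5\tau$. If $3\alpha<\beta\le4\alpha$, the second gives power $\beta$ at $\epsilon=8\tau$. In both cases $\epsilon\le Cr(\alpha,\beta)$. Since $u\le\log4$ and $\ell\ge\log2$, a constant $\Gamma$ satisfies part 2 in this range.

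*Step 4: powers $\beta>4\alpha$.* We first bound $\tau$. A test of level $s\ge\alpha$ has power at most $4s$ at $r_0$, since multiplying it by $\alpha/s$ gives a level-$\alpha$ test. Applying this repeatedly to translates of a test yields $\beta^*(\alpha,mr_0)\le4^m\alpha$ for every integer $m\ge1$.

Take the largest $m$ with $4^m\alpha<\beta$, so that $m\ge u/(2\log4)$. By Lemma 1, $\beta^*$ is nondecreasing in $\epsilon\ge0$. Hence $r(\alpha,\beta)\ge mr_0$, and $\tau\le Cr(\alpha,\beta)/u$.

Choose $j$ with $\beta_j<\beta\le\beta_{j+1}$. By (4), $\phi$ has power at least $\beta$ at $r_{j+1}+7\tau$. Both inequalities in (2) now show that we may take
$$\Gamma(\alpha,\beta)=\Big(1+\frac{\log(1/w_{j+1})}u\Big)e^{1/d_j}+\frac Cu.\tag{5}$$
This depends only on $\alpha$ and $\beta$.

To estimate (5), note that $\beta$ is a concave function of $v$ with a positive value at $v=0$. Thus $\beta_{j+1}/\beta_j\le e^{1/d_j}\le e$. It follows that $u\le d_j+1\le2d_j$, and so $e^{1/d_j}\le1+4/u$.

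Put $y=2+u+\log(1+b)$. We have $v(\beta)\le b\le\beta(1+b)$ and $v(\beta_1)\ge\alpha$, so $x_j\le y-2$. By (3),
$$j+1\le2+y(u+\log y).\tag{6}$$
Hence $\log(1/w_{j+1})\le C\log y\le C(\log(1+u)+\ell)$. Since $u\ge\log4$, substitution in (5) proves part 2.

For fixed $\alpha$ and $\beta\to1$, we have $u\to a$, $d_j\to\infty$ and $\log y\sim\ell$. Then (6) gives $\log(1/w_{j+1})\le(1+o(1))\ell$, which proves part 3.

*Step 5: normal rewards.* If $p$ is normal, every $\psi_j$ is a threshold test on $s_{unif}$. So $\bar\psi$ is a function of $s_{unif}$. Moreover, $\mathrm{Cov}(X,s_{unif})=\mathbf 1$, so $s_{unif}$ is independent of $Z$. Thus $m(z)=\alpha$ in Lemma 1, and $F_Z(Y)$ is the null distribution function of $s_{unif}$ evaluated at $s_{unif}(X)$. Hence $\phi$ is UDT. ∎

### A.2 Unimodal Episodes

Assume that $f$ is unimodal along $\mathbf 1$. We only use the following consequence:
$$0<s\le t\ \text{ and }\ f_s(x)<f(x)\quad\Longrightarrow\quad f_t(x)\le f_s(x).\tag{7}$$
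Let $\|\cdot\|$ be the $L^2$ norm. For $\eta\in(0,1/2]$, define
$$\rho_\eta(t)=\int f^{1-\eta}f_t^\eta,\qquad N(t)=\big\|(\sqrt f-\sqrt{f_t})_+\big\|.$$
Both are continuous, by continuity of translation in $L^{1/\eta}$ and $L^2$. We have $\rho_\eta(0)=1$ and $N(0)=0$. Approximation by compactly supported functions gives $\rho_\eta(t)\to0$ and $N(t)\to1$ as $t\to\infty$. By (7), $N$ is nondecreasing on $[0,\infty)$.

Let $R$ be a function of one episode, with values in $[0,\infty)$ or in $(0,\infty]$, and let $\lambda\in(0,1)$. We call $R$ a *$(\lambda,d)$-detector* for a set $I$ of degradations if there are $A_0,A_1\in(0,\infty)$ with
$$E_0R^\lambda\le A_0,\qquad\sup_{t\in I}E_tR^{\lambda-1}\le A_1,\qquad A_0^{1-\lambda}A_1^\lambda\le e^{-d}.$$

**Lemma 3 (From detectors to tests).** *For every $c>0$, a $(\lambda,d)$-detector for $I$ gives a test on $K$ episodes with level $e^{-c}$ and miss probability at most $\exp\big(((1-\lambda)c-Kd)/\lambda\big)$ throughout $I$.*

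*Proof.* Raise an alarm when the product of $R$ over the episodes is at least $\kappa$, where $\kappa^\lambda=e^cA_0^K$. By Markov's inequality, the size is at most $\kappa^{-\lambda}A_0^K$ and the miss probability is at most $\kappa^{1-\lambda}A_1^K$. Substituting $\kappa$ gives both bounds. ∎

**Lemma 4 (Two detectors cover a half-line).** *Let $\eta\in(0,1/2]$, $c>0$ and $\epsilon>0$ satisfy $\rho_\eta(\epsilon)^K=e^{-40c}$. Then some test on $K$ episodes has level $2e^{-c}$ and miss probability at most $e^{-c/\eta}$ throughout $[\epsilon,\infty)$.*

*Proof.* By Lemma 3, level $e^{-c}$ and miss probability $e^{-c/\eta}$ are provided by either of the following:

- an $(\eta,d)$-detector with $Kd\ge2c$;
- a $(1/2,d)$-detector with $Kd\ge3c/(4\eta)$.

It suffices to cover $[\epsilon,\infty)$ with at most two such detectors, and to raise an alarm when either test does. Write $\rho=\rho_\eta(\epsilon)$.

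*Case 1: $\rho\le1/4$.* Set $R=f_\epsilon/f$ on $\{f_\epsilon<f\}$, and $R=L:=\rho^{-1/(1-\eta)}\ge1$ elsewhere. On $\{f_\epsilon\ge f\}$ we have $f\le f^{1-\eta}f_\epsilon^\eta$, so $E_0R^\eta\le L^\eta\rho$. For $t\ge\epsilon$, (7) gives $E_tR^{\eta-1}\le\rho+L^{\eta-1}=2\rho$. Finally,
$$(L^\eta\rho)^{1-\eta}(2\rho)^\eta=2^\eta\rho^{1-\eta}\le\sqrt{2\rho}\le\rho^{1/4}.$$
So $R$ is an $(\eta,d)$-detector for $[\epsilon,\infty)$ with $Kd=10c$.

*Case 2: $\rho>1/4$.* Here $1-\rho\ge\frac12\log(1/\rho)$, so $K(1-\rho)\ge20c$.

*The deficit detector.* For $s>0$, let $R_s=\min(f_s/f,1)$, with $R_s=1$ where $f=0$. For $t\ge s$, (7) gives $f_t\le R_sf$ on $\{R_s<1\}$. Hence
$$E_tR_s^{\lambda-1}\le1+E_0(R_s^\lambda-R_s).$$
Take $A_0=\exp(E_0R_s^\lambda-1)$ and $A_1=\exp\big(E_0(R_s^\lambda-R_s)\big)$. Then $R_s$ is a $(\lambda,D_\lambda(s))$-detector for $[s,\infty)$, where
$$D_\lambda(s)=\int_{\{f_s<f\}}\big[(1-\lambda)f+\lambda f_s-f^{1-\lambda}f_s^\lambda\big].$$
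In particular, $D_{1/2}(s)=N(s)^2/2$. If $KD_\eta(\epsilon)\ge2c$, the detector $R_\epsilon$ completes the proof. Assume from now on that $KD_\eta(\epsilon)<2c$.

Let $h=(\sqrt{f_\epsilon}-\sqrt f)_+$. For $z\ge1$,
$$1-\eta+\eta z-z^\eta\le\eta(z-1-\log z)\le2\eta(\sqrt z-1)^2.$$
The second inequality follows from $\log(1+x)\ge x-x^2/2$ at $x=\sqrt z-1$. Integrating over $\{f_\epsilon>f\}$, where the points with $f=0$ satisfy the corresponding bound directly, we obtain $1-\rho\le D_\eta(\epsilon)+2\eta\|h\|^2$. Therefore
$$K\|h\|^2\ge9c/\eta.\tag{8}$$
Since $0<\|h\|\le1$, we can choose $\tau>0$ with $N(\tau)^2=\|h\|^2/6$. Then $R_\tau$ is a $(1/2,\|h\|^2/12)$-detector for $[\tau,\infty)$.

*The surplus detector.* Set $R=f_\epsilon/f\in(1,\infty]$ on $\{f_\epsilon>f\}$, and $R=1$ elsewhere. Then
$$E_0R^{1/2}=1+\int h\sqrt f.$$
For $t\in[\epsilon,\epsilon+\tau]$, put $e_t=(\sqrt{f_\epsilon}-\sqrt{f_t})_+$. By translation invariance,
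$$\|e_t\|=N(t-\epsilon)\le N(\tau)=\|h\|/\sqrt6.$$
Also, $f_t\ge(\sqrt{f_\epsilon}-e_t)^2\ge f_\epsilon-2e_t\sqrt{f_\epsilon}$. By the Cauchy–Schwarz inequality,
$$E_tR^{-1/2}=1-\int_{\{f_\epsilon>f\}}\frac{f_t\,h}{\sqrt{f_\epsilon}}\le1-\int h\sqrt{f_\epsilon}+\frac2{\sqrt6}\|h\|^2.$$
We have $\int h(\sqrt{f_\epsilon}-\sqrt f)=\|h\|^2$. Applying $1+x\le e^x$ to both expectations therefore gives $A_0,A_1$ with
$$\log(A_0A_1)=-\Big(1-\frac2{\sqrt6}\Big)\|h\|^2\le-\frac{\|h\|^2}6.$$
So $R$ is a $(1/2,\|h\|^2/12)$-detector for $[\epsilon,\epsilon+\tau]$.

The intervals $[\epsilon,\epsilon+\tau]$ and $[\tau,\infty)$ cover $[\epsilon,\infty)$. By (8), both detectors have $Kd\ge3c/(4\eta)$. ∎

**Proof of Theorem 4.2.** For $j\ge0$, set
$$\eta_j=2^{-j-1},\qquad c_j=a+\log\big(2(j+1)(j+2)\big).$$
Let $\epsilon_j$ be the smallest $t>0$ with $\rho_{\eta_j}(t)^K=e^{-40c_j}$. DST raises an alarm if any of the tests that Lemma 4 gives for $(\eta_j,c_j,\epsilon_j)$ does. Its size is at most $\sum_j2e^{-c_j}=\alpha$.

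Let $\epsilon,\delta,k$ be as in the theorem, and put $m=\min(a,b)\ge3\log2$. Let $j$ be the largest nonnegative integer with $2^ja\le b$, or $j=0$ if $b<a$. Then $\eta_jb\ge m/2$ and $c_j/\eta_j\ge b$. Since $j\le\log_2(1+b)$, we have $j+2\le e^\ell/\log2$, and hence
$$c_j\le a+\log\frac{2}{\log^22}+2\ell\le2(a+\ell).$$

Let $\phi^*$ be the oracle test on $k$ episodes. Split the $k$-episode affinity using $1=\phi^*+(1-\phi^*)$, and apply Hölder's inequality to each part. This gives
$$\rho_{\eta_j}(\epsilon)^k\le\alpha^{1-\eta_j}+\delta^{\eta_j}\le2e^{-m/2}\le e^{-m/6}.$$
By the assumption on $K$, we get $\rho_{\eta_j}(\epsilon)^K\le e^{-80(a+\ell)}\le e^{-40c_j}$. Thus $\epsilon\ge\epsilon_j$. The $j$-th test has miss probability at most $e^{-c_j/\eta_j}\le\delta$ throughout $[\epsilon_j,\infty)$, and so does DST. ∎

### A.3 Lower Bounds

**Proof of Theorem 5.1(a).** Set
$$q=\ell^2,\qquad T=\Big\lfloor\frac{\log(b/\ell)}{2\log q}\Big\rfloor.$$
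Then $T=e^{(1-o(1))\ell}$ as $\delta\to0$. Let the rewards $X_1,\dots,X_T$ within an episode be independent. Let $X_i$ have density proportional to $\exp\big(\min(x/q^i,-q^ix)\big)$. Their joint density is log-concave. For $t\ge0$,
$$P_0(X_i\le-t)=\frac{e^{-t/q^i}}{1+q^{-2i}},\qquad P_0(X_i>t)\le e^{-q^it}.\tag{9}$$

Suppose that $K\Gamma<(1-\eta)\ell/a$. Then $a\le\ell$, $K\le\ell$, and
$$G:=(1+\eta)aK\Gamma\le(1-\eta^2)\ell.$$
All limits below are as $\delta\to0$, and are uniform in $\alpha,K,\Gamma$ subject to these bounds.

Fix $1\le j\le T$. By (9), the one-episode test $\{X_j\le-aq^j\}$ has level $\alpha$. At $\epsilon_j=(1+\eta)aq^j$, its miss probability is at most $\delta_j=\exp(-\eta aq^{2j})$. For small $\delta$, all the $\delta_j$ lie in $[\delta,\alpha]$. So $\phi$ has miss probability at most $\delta_j$ at $t_j=\Gamma\epsilon_j=Gq^j/K$.

Let $S_j$ be the event that, in all $K$ episodes, all rewards with index $i\ge j$ are at most $-t_j$. On $S_j$, each such reward contributes a factor of at least 1 to $p_{t_j}/p$. Each reward with index $i<j$ contributes at least $e^{-q^it_j}$. Hence $p_{t_j}/p\ge\exp\big(-Gq^{2j}/(q-1)\big)$ on $S_j$. Since $a>2$ and $G/(q-1)\to0$, for small $\delta$ we have
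$$E_0[1-\phi;\,S_j]\le\delta_j\exp\Big(\frac{Gq^{2j}}{q-1}\Big)\le e^{-\eta q^{2j}}.$$
Summing over $j$ gives $E_0\phi\ge P_0(\bigcup_jS_j)-o(1)$.

Let $A_j$ be the event that reward $j$ is at most $-t_j$ in all $K$ episodes. These events are independent, and $P_0(A_j)\ge e^{-G-1}$ by (9). Since $Te^{-G-1}\to\infty$, some $A_j$ occurs with probability tending to 1.

Condition on $j$ being the first such index. This does not affect the rewards with larger indices. By (9), the conditional probability of $S_j$ is at least
$$\prod_{i>j}\exp\big(-Kq^{-2i}-Gq^{j-i}\big)\ge\exp\Big(-\frac{K+G}{q-1}\Big)\to1.$$
Thus $E_0\phi\to1$, contradicting $E_0\phi\le1/8$. ∎

**Proof of Theorem 5.1(b).** Put $K=\lfloor\Lambda k\rfloor$, $\theta=b/k$, $\sigma=k/\alpha$ and $J=\lfloor k^{1/4}\rfloor$. Let $h$ be the $N(0,\sigma^2)$ density, and let $h_j$ be the uniform density on $I_j=[-j-\frac12,-j+\frac12]$. Define $g_j=(1-\theta)h+\theta h_j$, and take $f=g_0$. This density is symmetric and unimodal.

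Against $\epsilon=j\in\{1,\dots,J\}$, raise an alarm if one of $k$ observations lies in $I_j$. This test has size at most $k/\sigma=\alpha$ and miss probability at most $(1-\theta)^k\le\delta$.

Now let $\phi$ be any level-$\alpha$ test on $K$ observations, and let $k\to\infty$. By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(f_j^{\otimes K}\,\|\,g_j^{\otimes K})\le\frac{KJ^2}{2\sigma^2}\to0.$$
For $i\ne j$, we have $\int g_ig_j/h=1-\theta^2$. For large $k$ and all $j\le J$, we also have $\int g_j^2/h\le1+3\theta^2\sigma$. Therefore
$$\chi^2\Big(\frac1J\sum_{j=1}^Jg_j^{\otimes K}\,\Big\|\,h^{\otimes K}\Big)\le\frac1J\exp\Big(\frac{3\Lambda b^2}\alpha\Big)\to0.$$
Both divergences control total variation. Since $f\ge(1-\theta)h$, it follows that
$$\frac1J\sum_{j=1}^J\beta_\phi(j)\le\int\phi\,h^{\otimes K}+o(1)\le\alpha(1-\theta)^{-K}+o(1)\to\alpha e^{\Lambda b}<1-\delta.$$
The error terms do not depend on $\phi$, which proves the claim. ∎

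**Proof of Theorem 5.1(c).** Let $\gamma=\min(\delta,\alpha/2,\eta/(2K))$. Let $D_1,\dots,D_J$ be independent, taking the values $0,1,2$ with probabilities $\gamma,\ \alpha-\gamma,\ 1-\alpha$. Let $U$ be independent and uniform on $[0,1)$. The reward is
$$X=U+\sum_{j=1}^J3^{j-1}D_j.$$
Unless $D_j=0$, the degradation $\epsilon_j=3^{j-1}$ lowers the $j$-th ternary digit by one and changes nothing else. The test that raises an alarm unless this digit equals 2 has size $\alpha$ and miss probability at most $\gamma\le\delta$.

Let $Q_j$ be the law of $K$ rewards in which $D_j$ is replaced by $\max(D_j-1,0)$. Its total variation distance from $P_{\epsilon_j}$ is at most $K\gamma\le\eta/2$. Under $P_0$, the likelihood ratios $dQ_j/dP_0$ are bounded, independent and identically distributed with mean 1, and their law does not depend on $J$. Their average therefore tends to 1 in $L^1(P_0)$ as $J\to\infty$. For large $J$, every level-$\alpha$ test has average power at most $\alpha+\eta$ over $\epsilon_1,\dots,\epsilon_J$. ∎
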